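# Match Records of Bounded-Memory Kidney Exchanges Are Nearly I.I.D. Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Tools that forecast patient outcomes in kidney exchange are trained on match records as though these were independent samples. They are not: each outcome is decided by an optimization over the whole pool, so it depends on the other patients' features. We show that this dependence can be removed by editing a small part of the record. Assume Poisson arrivals with i.i.d. features from a finite set of any size, and a fixed number of outcome values. Let $n$ be the expected number of arrivals. Let $N$ bound both the mean pool size and the number of bits that the policy remembers beyond its pool. For every such policy, adding or deleting an expected fraction $O((N/n)^{1/3}\log(n/N))$ of entries turns the record into a conditionally i.i.d. sample. The law of this sample is within the same distance of the true outcome law, averaged over past rounds. The exponent $1/3$ is optimal for this class of policies. Consequently, guarantees for learning from contaminated i.i.d. data transfer to match records. We also prove a sharper bound for random forests, which allows unlimited memory but assumes that expiry alone would keep the mean pool size at most $N$. There, interference adds $O(N/n)$ to the usual bound on squared estimation error, however complex the trees, and a term of this order is unavoidable.

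## 1 Introduction

A patient who joins a kidney exchange wants to know whether they will be matched, how long it will take, and how good the organ will be. Durvasula *et al.* [2022] proposed to answer these questions by training random forests on the exchange's *match record*, the list of departed patients and their outcomes. They found in simulation that this works well in exchanges near steady state, where the patients still waiting are a small fraction of all who have arrived. To explain this, they studied how far the *features* in the record can be shifted from those of the arrivals, assuming Gaussian features.

A forecast, however, is learned from *outcomes*, and outcomes are harder to control than features. Patients compete for donors and complete one another's cycles. One arrival can change an entire optimal matching, and with it every later pool. Thus a record with perfectly representative features could still be very different from an independent sample.

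Existing theory for dependent data does not settle this question. Blocking arguments [Yu, 1994] require a mixing assumption, and they count each block of dependent observations as one. Sharper rates, in which dependence contributes only an additive term, are known for correlated errors and repeated measurements [Yang, 2001; Cai and Yuan, 2011; Yan and Yao, 2023]. These take the disturbances to be independent of the features, which fails in a matching market. Blanc and Valiant [2024] allow an adversary to alter a sample after seeing all of it, and show that this adaptivity is neutralized on a subsample of size about $n^{1/4}$. We wish to use the whole record. Han and Niles-Weed [2024] compare an entire shuffled sample with an i.i.d. one, but start from independent observations.

This paper makes three **principal contributions**, all for Poisson arrivals with i.i.d. features.

- We show that the record of any bounded-memory policy, with finitely many outcome values, is a lightly edited i.i.d. sample from nearly the true time-averaged outcome law (Theorem 4.1). Up to a logarithm, the error is the cube root of the ratio of pool size to arrivals. No assumption is made on mixing, cycle lengths, edge weights or dimension. The cube root cannot be improved (Theorem 4.4).
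- We prove the Poisson approximation theorem behind this result (Theorem 4.3). A superposition of $m$ independent point processes, each an *arbitrary* subset of a Poisson process of a given intensity, is within a fraction $O(\log m/\sqrt m)$ of Poisson. The classical theorem of Grigelionis [1963] and its quantitative forms [Chen and Xia, 2011] are designed for sparse components. Our bound is uniform in their size.
- When patients expire, we decompose the record's error into ordinary sampling noise and a small common shock, for policies with any amount of memory (Theorem 5.1). This gives a finite-sample guarantee for forests with data-dependent splits, with optimal dependence on the pool size (Corollary 5.2).

## 2 Preliminaries

The exchange starts empty and runs in rounds $t=1,2,\dots$. The arrivals $A(t)$ consist of a Poisson($\lambda$) number of vertices with i.i.d. *marks* from a standard Borel space. A mark contains the vertex's features $x\in\mathcal X$, any hidden attributes, and a uniform tie-breaker. The features have a law $P$ of full support. The set $\mathcal X$ is finite, but no bound depends on its size.

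In round $t$, some vertices of the pool $V(t-1)\cup A(t)$ depart, and the rest form $V(t)$. Each departing vertex receives an outcome in a set $\mathcal Y$ of size $K$. For example, the outcome may give the match status together with binned waiting time and organ quality. A vertex that never departs is assigned some fixed outcome.

We use *policy* for the entire rule that determines departures and outcomes, including clearing, crossmatch failures and expiry. It may use a fresh random seed in each round. Let $\mathcal H_t$ be the history of arrivals and seeds through round $t$. The decisions of round $t$ are $\mathcal H_t$-measurable.

A policy has *memory $M$* if it keeps an $M$-bit register, and its decisions and next register value are measurable functions of four things: the round, the seed, the register, and the marks and arrival times in the pool. Maximum-weight clearing with cycles and chains, waiting-time priority, independent crossmatch failures and random expiry has memory $0$.

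Fix a horizon $T$ and put $n=\lambda T$. Throughout, $N$ is a number such that
$$\mathbb E\,|V(t-1)\cup A(t)|\le N\qquad(t\le T).$$
In particular $N\ge\lambda$. The steady-state parameter $\rho(T)$ of Durvasula *et al.* [2022] is the ratio of departures to arrivals. So $1-\rho(T)$ is the pool size divided by the number of arrivals, and $N/n$ is its deterministic counterpart.

We write $\mathrm{Poi}(\mu)$ for a vector of independent Poisson variables with mean vector $\mu$, and $|\mu|=\|\mu\|_1$. If $q$ is a distribution, $\mathrm{Poi}(nq)$ is the count vector of a Poisson($n$) number of i.i.d. draws from $q$. The distance $d_W$ is the least expected $\ell_1$ distance over couplings. We write $\|f\|_P^2=\sum_xP(x)f(x)^2$, and $C,c>0$ denote universal constants.

## 3 Learning from Match Records

The match record is the count vector $R\in\mathbb N^{\mathcal X\times\mathcal Y}$ of features and outcomes of the vertices that have departed by round $T$. The law faced by a patient who arrives in round $t$ is
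$$q_t(x,y)=\frac1\lambda\,\mathbb E\big[\#\{v\in A(t):v\text{ has features }x\text{ and eventual outcome }y\}\,\big|\,\mathcal H_{t-1}\big].$$
For $E\subseteq\mathcal Y$, put $\eta_t(x)=q_t(x,E)/P(x)$. Since arrivals are Poisson, this is the probability, given the history, that an extra vertex with features $x$ inserted in round $t$ has its outcome in $E$. Our learning targets are
$$\bar q=\frac1T\sum_{t\le T}q_t,\qquad \bar\eta=\bar\eta_T=\frac1T\sum_{t\le T}\eta_t .$$
They are random, and they account for patients who are still waiting.

An arbitrary policy may change its behavior in the next round, so no record determines $q_{T+1}$. The running average is still a good forecast for future patients. The usual update formula for a sample variance gives $\sum_{t=2}^T(1-1/t)\|\eta_t-\bar\eta_{t-1}\|_P^2=\sum_{t=1}^T\|\eta_t-\bar\eta_T\|_P^2$. Hence
$$\sum_{t=2}^T\|\eta_t-\bar\eta_{t-1}\|_P^2\le\min_f\sum_{t=1}^T\|\eta_t-f\|_P^2+\log T .$$
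So $\bar\eta$ predicts the next round essentially as well as the best fixed function of the features chosen in hindsight.

## 4 Distributional Shift of Outcomes Near Steady State

### 4.1 Relating the Record to an Independent Sample

An *i.i.d. model* of the record is a pair $(\tilde q,\Pi)$, defined on an extension of the probability space, where $\tilde q$ is a random distribution on $\mathcal X\times\mathcal Y$ and $\Pi\sim\mathrm{Poi}(n\tilde q)$ given $\tilde q$. Its error is
$$\Delta=\frac1n\,\mathbb E\|R-\Pi\|_1+\mathbb E\|\tilde q-\bar q\|_1 .$$
The first term is the fraction of entries that must be added or deleted. The second is the distributional shift.

**Theorem 4.1.** *If the policy has memory at most $N$ and $n\ge3N$, then the record has an i.i.d. model with*
$$\Delta\le C K^{3/2}\Big(\frac Nn\Big)^{1/3}\log\frac nN .$$

The bound holds even when $\mathcal X$ is so large that no two patients share their features and $\bar q$ cannot be estimated in $\ell_1$. It therefore gives a reduction for arbitrary learning tasks. Suppose a task specifies which outputs are *acceptable* for each distribution.

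**Corollary 4.2.** *In the setting of Theorem 4.1, let $\mathcal Q$ be a closed set of distributions that contains $\bar q$ almost surely. Suppose a learner has the following property for every $q\in\mathcal Q$. With probability at least $1-\delta$ over $\Pi\sim\mathrm{Poi}(nq)$, its output on every dataset within $\ell_1$ distance $\varepsilon n$ of $\Pi$ is acceptable for every $q'\in\mathcal Q$ with $\|q'-q\|_1\le\varepsilon$. Then its output on $R$ is acceptable for $\bar q$ with probability at least $1-\delta-3\Delta/\varepsilon$.*

### 4.2 Why Pooling Removes Dependence

To prove Theorem 4.1, we cut time into $m$ blocks and condition on the state of the exchange at the cuts. This makes the blocks independent, but it biases their arrivals. We bound the bias by counting the sets of patients who could be waiting at the cuts, in the spirit of the coalition count of Durvasula *et al.* [2022]. After about $N\log(n/N)$ deletions, each block is again a subset of a Poisson process. Within a block the dependence is arbitrary, and the next theorem handles it.

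**Theorem 4.3.** *Let $(S_b,\xi_b)$, $b=1,\dots,m$, be independent pairs. Suppose $\xi_b\sim\mathrm{Poi}(\mu)$ on $\mathcal X$, and $S_b\in\mathbb N^{\mathcal X\times\mathcal Y}$ satisfies $\sum_yS_b(x,y)\le\xi_b(x)$ for all $x$. Then $S=\sum_bS_b$ satisfies*
$$d_W\big(S,\mathrm{Poi}(\mathbb ES)\big)\le2K^{3/2}\,|\mu|\sqrt m\,\log(em).$$

For fixed $K$ and large $|\mu|$, this is tight up to the logarithm. If a fair coin keeps all or none of each $\xi_b$, the total count fluctuates on the scale $|\mu|\sqrt m$, whereas a Poisson count fluctuates on the scale $\sqrt{m|\mu|}$.

The proof gradually replaces points of $S$ by Poisson points, as in Stein's method [Barbour and Brown, 1992]. It rests on two facts. First, any subset of a Poisson process is a bounded density plus a conditional expectation of Poisson noise. The densities average out over blocks. Second, a block that is mixed with many independent points reveals little information about that noise.

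The cuts cost a fraction of about $mN/n$ and the pooling costs about $1/\sqrt m$. Balancing these gives the cube root. The full proofs are in Appendices A and B.

### 4.3 The Exponent Is Optimal

**Theorem 4.4.** *For infinitely many $N$, there is an exchange with $n=N^2$, $K=2$ and memory $N$ in which every i.i.d. model has*
$$\Delta\ge c\Big(\frac Nn\Big)^{1/3}\Big/\log\frac nN .$$

In the construction, the policy remembers a few past patients and uses their identities to choose its current rule. Any accurate approximation of $\bar q$ then reveals patients who are in the record, and a fresh sample would not contain them.

## 5 Guarantees for Random Forests

For errors that are controlled by a convex function of the record, we can do better. Say that the exchange has *expiry* if each mark contains an integer patience $\ell\ge1$ with $\lambda\,\mathbb E\ell\le N$, and a vertex arriving in round $t$ has departed by the end of round $t+\ell-1$. Patience may be correlated with features. A constant expiry probability $\theta$ per round corresponds to $N=\lambda/\theta$.

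Fix $E\subseteq\mathcal Y$, such as "matched within a year", and write $R_E(x)=\sum_{y\in E}R(x,y)$.

**Theorem 5.1.** *In an exchange with expiry, under any policy,*
$$R_E(x)=nP(x)\big(\bar\eta(x)+\beta(x)\big)+\alpha(x)$$
*for random vectors $\alpha,\beta$ with the following properties. First, $\mathbb E\|\beta\|_P^2\le35N/n$. Second, for $\xi\sim\mathrm{Poi}(nP)$ and every convex $\Psi:\mathbb R^{\mathcal X}\to[0,\infty)$,*
$$\mathbb E\Psi(\alpha)\le\mathbb E\Psi\big(2(\xi-nP)\big).$$

For example, for any class of functions $\phi:\mathcal X\to[-1,1]$ we obtain
$$\mathbb E\sup_\phi\big|\langle\phi,R_E/n-\bar q(\cdot,E)\rangle\big|\le2\,\mathbb E\sup_\phi\big|\langle\phi,\xi/n-P\rangle\big|+6\sqrt{N/n}.$$
For halfspaces in $\mathbb R^d$, the right side is $O(\sqrt{d/n}+\sqrt{N/n})$. This controls the shift of outcomes in all directions at once.

Now let $\mathcal P$ be a fixed family of partitions of $\mathcal X$, each with at most $k$ cells. For $\pi\in\mathcal P$, the tree forecast $\hat\eta_\pi$ on a cell is the fraction of that cell's records with outcome in $E$, or $0$ if the cell has no records. Let $\bar\eta_\pi$ be the $P$-average of $\bar\eta$ on each cell.

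**Corollary 5.2.** *In an exchange with expiry, under any policy,*
$$\mathbb E\max_{\pi\in\mathcal P}\|\hat\eta_\pi-\bar\eta_\pi\|_P^2\le C\,\frac{k+\log|\mathcal P|+N}{n}.$$

As in the i.i.d. analysis of Wager and Walther [2015], the maximum allows the splits to depend on the data in any way. By convexity, the bound also holds for an average of trees, compared with the average of their $\bar\eta_\pi$. It thus covers each value of the distribution function estimated by a quantile regression forest [Meinshausen, 2006] whose leaf averages use the full record. For axis-parallel trees on $d$ features with $r$ values each, $\log|\mathcal P|\le k\log(4dr)$. Interference therefore costs about as much as $N$ extra parameters.

The term $N/n$ is necessary for every estimator. Give all vertices patience $\ell$, and take $T=m\ell$ and $N=\lambda\ell$. Every $\ell$ rounds, toss a coin of unknown bias $p$ and clear the pool, giving everyone the result as their outcome. Then $\bar\eta\equiv p$, and the record carries only $m=n/N$ tosses. The minimax squared error is therefore at least $cN/n$.

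## 6 Discussion

Under Poisson arrivals with i.i.d. features, the ratio of pool size to arrivals controls the outcomes in a match record as well as its features. For bounded-memory policies, a small ratio makes the record a lightly contaminated independent sample. With expiry, it adds a single term to the error of a random forest under any policy.

These results have limits. They concern the time-averaged outcome law, which can differ from the law given today's pool. The constants are not tuned, and we do not claim numerically useful bounds at the size of current programs. A gap of two logarithmic factors separates Theorems 4.1 and 4.4. Finally, the lower bound uses an artificial policy and a very large feature set. It remains open whether maximum-weight clearing always admits the exponent $1/2$.

## A Subsets of Poisson Processes

We use the entropy inequality $\mathbb Ef(X)\le\mathrm{KL}(X\|X')+\log\mathbb Ee^{f(X')}$, where KL is the relative entropy between the two laws. Lipschitz constants refer to $\ell_1$, and $e_z$ is a unit coordinate vector.

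### A.1 Selection

**Lemma A.1.** *Let $u\ge0$ be an integer variable that is stochastically dominated by $\xi\sim\mathrm{Poi}(\mu)$. From $u$ and independent randomness, one can construct $\zeta\sim\mathrm{Poi}(\mu)$ with $\zeta\ge u$ and $\mathbb E[\zeta-u\mid u]\le\mu$.*

*Proof.* We may assume $\mu>0$. Define
$$p_k=\frac{\Pr[\xi>k]-\Pr[u>k]}{\Pr[\xi\ge k]-\Pr[u>k]},\qquad\text{so that}\quad0\le p_k\le\Pr[\xi>k\mid\xi\ge k].$$
Start at level $u$. At level $k$, move up with probability $p_k$ and otherwise stop. Let $\zeta$ be the final level. By induction on $k$,
$$\Pr[\zeta>k]=\Pr[u>k]+p_k\big(\Pr[\zeta\ge k]-\Pr[u>k]\big)=\Pr[\xi>k].$$
Given $u=k$, the bound on the $p$'s shows that $\zeta$ is dominated by $\xi$ conditioned on $\xi\ge k$. Finally, $\mathbb E(\xi-k)_+\le\mathbb E[\xi\mathbf 1_{\xi>k}]=\mu\Pr[\xi\ge k]$. □

The next lemma is related to the dense model theorem [Reingold *et al.*, 2008] and the contraction principle [Ledoux and Talagrand, 1991].

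**Lemma A.2.** *Let $(\mathcal H_t)_{t=0}^T$ be a filtration. Suppose each index $j$ in a finite set has a time $t_j$, a window $[a_j,b_j]\subseteq\{1,\dots,T\}$ containing $t_j$, and integer variables $0\le u_j\le\xi_j$. Assume that:*

1. *for each $t$, the $\xi_j$ with $t_j=t$ are independent $\mathrm{Poi}(\mu_j)$ variables, $\mathcal H_t$-measurable and jointly independent of $\mathcal H_{t-1}$;*
2. *$u_j$ is $\mathcal H_{b_j}$-measurable;*
3. *any two windows are nested or disjoint.*

*Then, using extra randomness, one can construct $\zeta\sim\mathrm{Poi}(\mu)$ independent of $\mathcal H_0$, and $\mathcal H_{b_j}$-measurable variables $g_j\in[0,\mu_j]$, such that*
$$u-g=\mathbb E[\zeta-\mu\mid\mathcal H_T],\qquad\mathbb E[u_j-g_j\mid\mathcal H_{a_j-1}]=0 .$$

*Proof.* Give each index its own uniform variable, independent of everything else. Let $\mathcal G_s$ be generated by $\mathcal H_s$ and the uniforms of the indices with $b_i\le s$. Start from $\zeta=\xi$. We replace each coordinate once, in order of increasing $b_j$, taking shorter windows first in case of ties.

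Call $s\in\{0,\dots,T\}$ *free* if no processed window contains both $s$ and $s+1$. We maintain two invariants, both true initially.

(a) Each processed $\zeta_i$ is $\mathcal G_{b_i}$-measurable.

(b) For each free $s$, the current $\zeta_i$ with $t_i>s$ are independent $\mathrm{Poi}(\mu_i)$ variables, jointly independent of $\mathcal G_s$.

Consider the step for $j$, with window $[a,b]$. A window containing $a-1$ and $a$ must strictly contain $[a,b]$, so it is processed later. Thus $a-1$ is free. Let
$$\mathcal C=\sigma\big(\mathcal G_{a-1},\ (\zeta_i:i\ne j,\ a\le t_i\le b)\big)\subseteq\mathcal G_b .$$
By (b), $\xi_j$ is independent of $\mathcal C$. So the conditional law of $u_j$ given $\mathcal C$ is dominated by $\mathrm{Poi}(\mu_j)$. Apply Lemma A.1 to this conditional law, using the uniform of $j$, to obtain the new $\zeta_j$. It is $\mathcal G_b$-measurable, has law $\mathrm{Poi}(\mu_j)$, and is independent of $\mathcal C$.

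Coordinates with $t_i>b$ are unprocessed and independent of $\mathcal G_b$. Coordinates with $t_i<a$ are $\mathcal G_{a-1}$-measurable, because $a-1$ is free. Hence the step does not change the conditional law of $\zeta$ given $\mathcal G_{a-1}$. This preserves (b) for $s<a$. The times $a\le s<b$ are no longer free, and the times $s\ge b$ are unaffected.

At the end, (b) with $s=0$ gives the law of $\zeta$ and its independence from $\mathcal H_0$. Put $g_j=\mu_j-\mathbb E[\zeta_j-u_j\mid\mathcal H_T]$. Integrating first over the uniform of $j$, Lemma A.1 gives $g_j\in[0,\mu_j]$. By (a), $g_j$ is $\mathcal H_{b_j}$-measurable. The last identity holds because $\zeta_j$ is independent of $\mathcal H_{a_j-1}$. □

### A.2 Hiding

The following computation adapts the planted second-moment argument of Mossel *et al.* [2022]. For $z=(x,y)$, write $\mu_z=\mu(x)$.

**Lemma A.3.** *Let $Z\in\mathbb N^{\mathcal X\times\mathcal Y}$ satisfy $\sum_yZ(x,y)\le\xi(x)$, where $\xi$ is a Poisson vector with mean at most $\mu$. Let $\Pi\sim\mathrm{Poi}(\kappa)$ be independent of $Z$, and suppose $Z_z=0$ whenever $\kappa_z=0$. Then*
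$$\mathrm{KL}(Z+\Pi\,\|\,\Pi)\le\sum_{z:\kappa_z>0}\frac{\mu_z}{\kappa_z}\,\mathbb EZ_z .$$

*Proof.* Discard the coordinates with $\kappa_z=0$. We use multi-index notation, with $(w)_k$ for falling factorials. Counting ordered tuples of distinct points gives $\prod_y(Z(x,y))_{k(x,y)}\le(\xi(x))_{\sum_yk(x,y)}$. Hence $\mathbb E(Z)_k\le\mu^k$.

The likelihood ratio of $Z+\Pi$ to $\Pi$ is $L(s)=\mathbb E[(s)_Z\,\kappa^{-Z}]$. For fixed $w$, Vandermonde's identity and $\mathbb E(\Pi)_k=\kappa^k$ give
$$\mathbb EL(w+\Pi)=\sum_{k\le w}\binom wk\frac{\mathbb E(Z)_k}{\kappa^k}\le\prod_z\Big(1+\frac{\mu_z}{\kappa_z}\Big)^{w_z}.$$
The relative entropy equals $\mathbb E\log L(Z+\Pi)$. Apply Jensen's inequality conditionally on $Z$, and then $\log(1+a)\le a$. □

### A.3 Undoing a Conditioning

The last lemma is a one-sided transport–entropy inequality; see Gozlan *et al.* [2020] for other such inequalities for Poisson processes. Its role here resembles that of presampling in cryptography [Unruh, 2007].

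**Lemma A.4.** *Any random $X\in\mathbb N^{\mathcal X}$ can be coupled with $\xi\sim\mathrm{Poi}(2\mu)$ so that $\mathbb E\|(X-\xi)_+\|_1\le\mathrm{KL}(X\,\|\,\mathrm{Poi}(\mu))$.*

*Proof.* Assume the right side is finite, so that $X$ is integrable. Let $F$ be nondecreasing and 1-Lipschitz. For $0\le s\le1$, put
$$G_s(w)=\log\mathbb E\exp F\big(w+\mathrm{Poi}((1-s)\mu)\big).$$
The increments $d_x(w)=G_s(w+e_x)-G_s(w)$ lie in $[0,1]$. For $w\sim\mathrm{Poi}(2s\mu)$, differentiation gives
$$\frac d{ds}\,\mathbb EG_s(w)=\sum_x\mu(x)\,\mathbb E\big[2d_x(w)-(e^{d_x(w)}-1)\big]\ge0 .$$
Comparing $s=0$ with $s=1$ gives $\log\mathbb Ee^{F(\mathrm{Poi}(\mu))}\le\mathbb EF(\xi)$. By the entropy inequality, $\mathbb EF(X)-\mathbb EF(\xi)\le\mathrm{KL}(X\|\mathrm{Poi}(\mu))$.

The cost $\|(w-w')_+\|_1$ satisfies the triangle inequality. The functions with $F(w)-F(w')\le\|(w-w')_+\|_1$ are exactly the nondecreasing 1-Lipschitz ones. Kantorovich duality now gives the coupling. □

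## B Proofs of Results from Section 4

### B.1 Proof of Theorem 4.3

Put $\Lambda=\mathbb ES$, so $|\Lambda|\le m|\mu|$. If $K\ge m$, the trivial bound $2m|\mu|$ suffices. Otherwise let $\varepsilon_0=\sqrt{K/m}<1$.

**Interpolation.** View $\xi_b$ as a collection of points, some of which carry an outcome and form $S_b$. Hide each point independently with probability $\varepsilon$. The hidden and visible parts $\xi_b^{\rm h},\xi_b^{\rm v}$ are independent Poisson vectors with means $\varepsilon\mu$ and $(1-\varepsilon)\mu$. Write $S_b=U_b+Z_b$, with $U_b$ hidden and $Z_b$ visible. Define
$$S^\varepsilon=\sum_bZ_b+\Pi^\varepsilon,\qquad\Pi^\varepsilon\sim\mathrm{Poi}(\varepsilon\Lambda)\text{ independent of the rest}.$$
Then $S^0=S$ and $S^1\sim\mathrm{Poi}(\Lambda)$. Also $d_W(S^0,S^{\varepsilon_0})\le2\varepsilon_0m|\mu|=2\sqrt{Km}\,|\mu|$.

Let $F$ be 1-Lipschitz, and put $\phi(z)=F(S^\varepsilon+e_z)-F(S^\varepsilon)\in[-1,1]$. Differentiating $\mathbb EF(S^\varepsilon)$ in the Poisson intensity contributes $\mathbb E\langle\phi,\Lambda\rangle$. Given $S$, differentiating in the hiding probability of one point of type $z$ contributes $-\varepsilon^{-1}\mathbb E[\phi(z)\mathbf 1\{\text{the point is hidden}\}\mid S]$. Therefore
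$$\frac d{d\varepsilon}\mathbb EF(S^\varepsilon)=-\frac1\varepsilon\,\mathbb E\Big\langle\phi,\sum_b(U_b-\mathbb EU_b)\Big\rangle.\tag{1}$$

Fix $\varepsilon\in[\varepsilon_0,1)$ and an outcome $y$. Write $\phi_y=\phi(\cdot,y)$ and $u_b=U_b(\cdot,y)\le\xi_b^{\rm h}$. Apply Lemma A.2 separately to each block, with $T=1$, with $\mathcal H_0=\sigma(\xi_b^{\rm v})$, and with $\mathcal H_1$ generated by the block and its hiding choices. We obtain $\zeta_b\sim\mathrm{Poi}(\varepsilon\mu)$, independent of $\xi_b^{\rm v}$, and independent vectors $0\le g_b\le\varepsilon\mu$ with $\mathbb Eg_b=\mathbb Eu_b$. The vector $S^\varepsilon$ does not involve the extra randomness of that lemma. Hence
$$\mathbb E\Big\langle\phi_y,\sum_b(u_b-\mathbb Eu_b)\Big\rangle=\mathbb E\Big\langle\phi_y,\sum_b(g_b-\mathbb Eg_b)\Big\rangle+\sum_b\mathbb E\langle\phi_y,\zeta_b-\varepsilon\mu\rangle.\tag{2}$$

**The densities.** Coordinate $x$ of $\sum_bg_b$ has variance at most $m\mu(x)^2$. So the first term on the right of (2) is at most $\sqrt m\,|\mu|$ in absolute value.

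**The noise.** Let $I_b$ be the mutual information between $\zeta_b$ and $S^\varepsilon$. The other blocks are independent of $(\zeta_b,Z_b,\Pi^\varepsilon)$, so
$$I_b\le I(\zeta_b;Z_b+\Pi^\varepsilon)\le\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Z_b+\Pi^\varepsilon\mid\zeta_b)\,\big\|\,\mathrm{Poi}(\varepsilon\Lambda)\big).$$
Given $\zeta_b$, the vector $\xi_b^{\rm v}$ is still Poisson, and it dominates the feature counts of $Z_b$. Lemma A.3 therefore applies conditionally. Since $\sum_b\mathbb EZ_b\le\Lambda$,
$$\sum_bI_b\le\sum_{z:\Lambda_z>0}\frac{\mu_z}{\varepsilon\Lambda_z}\sum_b\mathbb EZ_b(z)\le\frac{K|\mu|}\varepsilon.\tag{3}$$

For fixed $f\in[-1,1]^{\mathcal X}$ and $0<\theta\le1$, we have $\log\mathbb Ee^{\theta\langle f,\zeta_b-\varepsilon\mu\rangle}\le\theta^2\varepsilon|\mu|$. Apply the entropy inequality to the joint law of $(\zeta_b,S^\varepsilon)$ and the product of its marginals. This gives
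$$\big|\mathbb E\langle\phi_y,\zeta_b-\varepsilon\mu\rangle\big|\le I_b/\theta+\theta\varepsilon|\mu| .$$
Take $\theta=\varepsilon_0/\varepsilon$ and use (3). The last sum in (2) is then at most $2\sqrt{Km}\,|\mu|$ in absolute value.

**Conclusion.** Summing over $y$, the derivative (1) is at most $3K^{3/2}\sqrt m\,|\mu|/\varepsilon$ in absolute value. Integrate over $[\varepsilon_0,1]$ and apply Kantorovich duality:
$$d_W(S^0,S^1)\le2\sqrt{Km}\,|\mu|+\tfrac32K^{3/2}\sqrt m\,|\mu|\log m\le2K^{3/2}|\mu|\sqrt m\log(em).\qquad\square$$

### B.2 Proof of Theorem 4.1

Let $L=\log(n/N)\ge1$ and $m=\lceil(n/N)^{2/3}\rceil$. Since $N\ge\lambda$, we have $m\le T$. Choose $0=\tau_0<\dots<\tau_m=T$ so that each block $(\tau_{b-1},\tau_b]$ has at most $2T/m$ rounds. Put $\mu=4nP/m$. The feature counts of the arrivals in a block are Poisson with mean at most $\mu/2$.

Let $s_b$ consist of the pool $V(\tau_b)$, with its marks and arrival times, and the register after round $\tau_b$. Put $s=(s_1,\dots,s_m)$ and $\Gamma=\bigcup_bV(\tau_b)$, so that $\mathbb E|\Gamma|\le mN$. Call an arrival *local* if it is not in $\Gamma$, that is, if it departs within its own block. Let $S_b$ be the record of the local arrivals of block $b$. Then
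$$\mathbb E\Big\|R-\sum_bS_b\Big\|_1\le mN.\tag{4}$$

**Step 1: Conditioning on the cuts.** The arrivals form a Poisson process $\Phi$ on pairs (round, mark), with a non-atomic intensity $\iota$ of total mass $n$. The multivariate Mecke formula [Last and Penrose, 2017, Chapter 4] states that, for measurable $f\ge0$,
$$\mathbb E\sum_{\gamma\subseteq\Phi,\ |\gamma|=k}f(\gamma,\Phi\setminus\gamma)=\frac1{k!}\int\mathbb Ef(\gamma,\Phi)\,\iota^{\otimes k}(d\gamma).$$

A candidate value of $s$ is specified by a finite set $\gamma$ of vertices, the last cut at which each is present, and $m$ register values. Each vertex must be present at the cut that ends its own block. Let $\nu$ be the measure on candidates that uses $\iota^{\otimes k}/k!$ for sets of size $k$ and counting measure for the rest.

Given a candidate $s$, take fresh arrivals and seeds for block $b$, and add the vertices of $s_b$ whose arrival times lie in that block. Let $\mathcal E_b(s)$ be the event that the policy, started from $s_{b-1}$, ends the block in state $s_b$. Let $p_b(s)$ be its probability. By the memory assumption, this event depends on $s$ only through $(s_{b-1},s_b)$.

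In any realization, exactly one candidate with $\gamma\subseteq\Phi$ has the property that the remaining arrivals and the seeds satisfy all the events $\mathcal E_b$. This candidate is the true $s$. The Mecke formula therefore shows two things.

- The law of $s$ has density $p(s)=\prod_bp_b(s)$ with respect to $\nu$.
- Given $s$, the local arrivals and seeds of different blocks are independent. Those of block $b$ are distributed as fresh arrivals and seeds conditioned on $\mathcal E_b(s)$.

Let $a=N/n$. We have $\int a^{|\gamma|}d\nu\le2^{mN}\sum_k(anm)^k/k!=(2e)^{mN}$. By Jensen's inequality,
$$\sum_b\mathbb E\log\frac1{p_b(s)}=\mathbb E\log\frac{a^{|\Gamma|}}{p(s)}+L\,\mathbb E|\Gamma|\le mN\log(2e)+mNL\le3mNL.\tag{5}$$

**Step 2: Removing the bias.** Condition on $s$. The feature counts of $S_b$ have relative entropy at most $\log(1/p_b(s))$ with respect to a Poisson vector of mean at most $\mu/2$. Apply Lemma A.4, enlarge the resulting Poisson vector to have mean $\mu$, and delete the excess points of $S_b$. This gives $S_b'\le S_b$ whose feature counts are dominated by a $\mathrm{Poi}(\mu)$ vector.

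We do this independently for each block, choosing the coupling as a measurable function of the conditional law of $S_b$. By (5),
$$\sum_b\mathbb E\|S_b-S'_b\|_1\le3mNL.\tag{6}$$
The vector $\Lambda_b=\mathbb E[S_b'\mid s]$ is a function of $(s_{b-1},s_b)$, and $0\le\Lambda_b(x,y)\le\mu(x)$. Put $\Lambda=\sum_b\Lambda_b$.

**Step 3: Pooling.** Theorem 4.3, applied conditionally on $s$, gives a vector $\Pi'$ with conditional law $\mathrm{Poi}(\Lambda)$ such that
$$\mathbb E\Big\|\sum_bS_b'-\Pi'\Big\|_1\le8K^{3/2}\,\frac{n\log(em)}{\sqrt m}.\tag{7}$$

**Step 4: Identifying the intensity.** Let $S_{b,t}$ be the part of $S_b$ that arrived in round $t$, and put
$$c_b=\sum_{\tau_{b-1}<t\le\tau_b}\mathbb E[S_{b,t}\mid\mathcal H_{t-1}].$$
Then $0\le c_b(x,y)\le\mu(x)$. The vector $n\bar q-\sum_bc_b$ is nonnegative, with expected total mass $\mathbb E|\Gamma|\le mN$.

Write $\mathbb E_{b-1}$ for expectation given $\mathcal H_{\tau_{b-1}}$. Given $s_{b-1}$, the pair $(S_b,s_b)$ is independent of $\mathcal H_{\tau_{b-1}}$. By Step 1, $\mathbb E[S_b\mid s]=\mathbb E[S_b\mid s_{b-1},s_b]$. Hence
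$$\mathbb E_{b-1}\,\mathbb E[S_b\mid s]=\mathbb E_{b-1}S_b=\mathbb E_{b-1}c_b .$$
So $D_b=\Lambda_b-c_b$ satisfies $\mathbb E\|\mathbb E_{b-1}D_b\|_1\le\mathbb E\|S_b-S_b'\|_1$.

Moreover, $D_b$ is $\mathcal H_{\tau_b}$-measurable and $|D_b(x,y)|\le\mu(x)$. Thus coordinate $(x,y)$ of the martingale $\sum_b(D_b-\mathbb E_{b-1}D_b)$ has variance at most $m\mu(x)^2$. Together with (6), this gives
$$\mathbb E\|\Lambda-n\bar q\|_1\le mN+3mNL+4Kn/\sqrt m.\tag{8}$$

Finally, let $\tilde q=\Lambda/|\Lambda|$, or any fixed distribution if $\Lambda=0$. It is a function of $s$, and
$$\|n\tilde q-\Lambda\|_1=\big|n-|\Lambda|\big|\le\|\Lambda-n\bar q\|_1 .$$
Given $s$, thin or augment $\Pi'$ to obtain $\Pi\sim\mathrm{Poi}(n\tilde q)$, at expected cost $\|n\tilde q-\Lambda\|_1$. Combining (4) and (6)–(8),
$$\Delta\le C\Big(\frac{mNL}n+\frac{K^{3/2}\log(em)}{\sqrt m}\Big).$$
The choice of $m$ gives the theorem. □

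### B.3 Proof of Corollary 4.2

Replace $\tilde q$ by a nearest point of $\mathcal Q$, which moves it by at most $\|\tilde q-\bar q\|_1$. Thin and augment $\Pi$ accordingly. The new model has error at most $3\Delta$. By Markov's inequality, $\|R-\Pi\|_1\le\varepsilon n$ and $\|\tilde q-\bar q\|_1\le\varepsilon$ both hold, except with probability $3\Delta/\varepsilon$. Now apply the learner's guarantee conditionally on $\tilde q$. □

### B.4 Proof of Theorem 4.4

**The exchange.** Let $N$ be a large power of $8$, and take $\lambda=T=N$. Divide time into $m=N^{2/3}$ equal epochs. Let $\mathcal A$ be a set of $n^3$ *names*, and put $k=\lfloor N/\log_2|\mathcal A|\rfloor$. A *message* is an element $\sigma\in\mathcal A^k$, and it fits in $N$ bits. The features of a vertex consist of a uniform name and an independent uniform sign $w_\sigma$ for every message $\sigma$.

Every vertex departs in the round in which it arrives. During epoch $b$, the register holds a message $\sigma_b$, and each vertex receives the outcome $w_{\sigma_b}$. The message $\sigma_1$ is fixed. The message $\sigma_{b+1}$ lists the names of $k$ arrivals from the last round of epoch $b$, and is arbitrary if there are too few.

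With probability $1-o(1)$, every round has at least $k$ arrivals, all arrivals have distinct names, and none of their names occurs in $\sigma_1$. Call this event $\mathcal G$. On $\mathcal G$, the messages are distinct.

**Decoding.** Fix an i.i.d. model and put $\epsilon=\|\tilde q-\bar q\|_1$. We have
$$h(x):=\frac{\bar q(x,1)-\bar q(x,-1)}{P(x)}=\frac1m\sum_bw_{\sigma_b}.$$
Define $\tilde h$ in the same way from $\tilde q$, and clip it to $[-1,1]$. Then $\|h-\tilde h\|_{L^1(P)}\le\epsilon$. Let
$$\mathcal L=\{\sigma:\langle\tilde h,w_\sigma\rangle_P\ge1/(2m)\}.$$
The $w_\sigma$ are orthonormal in $L^2(P)$, so $|\mathcal L|\le4m^2$ by Bessel's inequality.

Work on $\mathcal G$. Let $J=\{b:\sigma_b\notin\mathcal L\}$, $G=\sum_{b\in J}w_{\sigma_b}$ and $a=2\sqrt{m\log m}$. Under $P$, the function $G$ is a sum of at most $m$ independent signs. Hoeffding's inequality gives $P(|G|>a)\le2/m^2$. Hence
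$$\frac{|J|}{2m}\le\langle h-\tilde h,G\rangle_P\le a\epsilon+2m\,P(|G|>a)\le a\epsilon+\frac4m .$$
If $\epsilon\le1/(8a)$, then $|J|\le m/4+8$. In that case at least $m/2$ of the messages $\sigma_2,\dots,\sigma_m$ lie in $\mathcal L$.

**Conclusion.** If $\Delta\ge1/(32a)$, we are done, since $a=O(N^{1/3}\sqrt{\log N})$. Otherwise, by Markov's inequality, $\mathcal G$ and $\epsilon\le1/(8a)$ hold together with probability at least $1/2$.

Let $B\subseteq\mathcal X\times\mathcal Y$ be the set of entries whose name occurs in a message of $\mathcal L$. The preceding paragraph shows that $\mathbb ER(B)\ge km/4$. On the other hand, $B$ is determined by $\tilde q$, and $\bar q(B)\le4m^2k/n^3\le1/n$. So
$$\mathbb E\Pi(B)=n\,\mathbb E\tilde q(B)\le1+n\,\mathbb E\epsilon .$$
Therefore $n\Delta\ge\mathbb ER(B)-\mathbb E\Pi(B)+n\,\mathbb E\epsilon\ge km/4-1$. Since $k=\lfloor N/(6\log_2N)\rfloor$ and $n=N^2$, this gives $\Delta\ge cN^{-1/3}/\log N$. □

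## C Proofs of Results from Section 5

### C.1 Proof of Theorem 5.1

Group the arrivals by $j=(t,\ell,x)$, their round, their patience capped at $T$, and their features. Let $\xi_j\sim\mathrm{Poi}(\mu_j)$ be the size of group $j$. Let $u_j$ be the number of its members that depart by round $T$ with outcome in $E$. This number is determined by round $\min(T,t+\ell-1)$.

**Windows.** Consider two families of intervals, indexed by $i\in\mathbb Z$ and $r\ge1$:
$$\big[i3^r,(i+1)3^r\big)\qquad\text{and}\qquad\big[(i+\tfrac12)3^r,(i+\tfrac32)3^r\big).$$
Within each family, intervals are nested or disjoint. For group $j$, choose $r$ with $2\ell\le3^r<6\ell$. The interval $[t,t+\ell-1]$ contains at most one multiple of $3^r/2$. So it lies in an interval of length $3^r$ from one of the families. Assign $j$ to that family, and let its window be the rounds in that interval that lie in $\{1,\dots,T\}$.

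**Sampling noise.** Apply Lemma A.2 to each family, and set $\alpha(x)=\sum_{j:x_j=x}(u_j-g_j)$. Then $\alpha=\alpha_1+\alpha_2$, with one term for each family. Each term is a conditional expectation of a centered Poisson vector of intensity at most $nP$. By adding independent centered Poisson noise, we may take this intensity to be $nP$. Jensen's inequality gives
$$\mathbb E\Psi(\alpha)\le\tfrac12\mathbb E\Psi(2\alpha_1)+\tfrac12\mathbb E\Psi(2\alpha_2)\le\mathbb E\Psi\big(2(\xi-nP)\big).$$

**Common shock.** Put
$$B_j=g_j-\mathbb E[u_j\mid\mathcal H_{t_j-1}],\qquad r(x)=n\bar q(x,E)-\sum_{j:x_j=x}\mathbb E[u_j\mid\mathcal H_{t_j-1}].$$
The decomposition in the theorem holds with $nP(x)\beta(x)=\sum_{j:x_j=x}B_j-r(x)$.

We have $|B_j|\le\mu_j$. Also, $B_j$ is $\mathcal H_{b_j}$-measurable and has mean zero given $\mathcal H_{a_j-1}$. So $\mathbb EB_iB_j=0$ unless the two windows meet, which requires $|t_i-t_j|<6(\ell_i+\ell_j)$. For given $t_i,\ell_i,\ell_j$, this leaves at most $12(\ell_i+\ell_j)$ values of $t_j$. Hence
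$$\mathbb E\Big(\sum_{j:x_j=x}B_j\Big)^2\le24\,T\,(\lambda P(x))^2\,\mathbb E[\ell\mid x].$$

The term $r(x)$ counts only vertices that are still waiting after round $T$. Therefore
$$0\le\frac{r(x)}{nP(x)}\le\frac1T\sum_{t\le T}\Pr[\ell>T-t+1\mid x]\le\min\Big(1,\frac{\mathbb E[\ell\mid x]}T\Big).$$
The triangle inequality now gives $\mathbb E\|\beta\|_P^2\le(\sqrt{24}+1)^2\,\mathbb E\ell/T\le35N/n$. □

### C.2 Proof of Corollary 5.2

Apply Theorem 5.1 to $F=E$ and to $F=\mathcal Y$, obtaining $\alpha_F$ and $\beta_F$. For a cell $L$, let $\alpha_F(L)$ be the sum of $\alpha_F$ over $L$, and let $\beta_{F,L}$ be the $P$-average of $\beta_F$ on $L$.

If $0\le a\le b$, $0\le a'\le b'$ and $b'>0$, then $|a/b-a'/b'|\le(|a-a'|+|b-b'|)/b'$, with the convention $0/0=0$. The left side is also at most $1$. So, on the cell $L$,
$$|\hat\eta_\pi-\bar\eta_\pi|\le\sum_{F\in\{E,\mathcal Y\}}\Big[\min\Big(1,\frac{|\alpha_F(L)|}{nP(L)}\Big)+|\beta_{F,L}|\Big].\tag{9}$$
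For every partition, $\sum_LP(L)\beta_{F,L}^2\le\|\beta_F\|_P^2$, which has mean at most $35N/n$.

For the other terms, let $H(z)=\sup_{|\theta|\le1}(2\theta z-\theta^2)$. This function is convex, and it satisfies $\min(1,z^2)\le H(z)$ and $H(2z)\le4H(z)$. Define the convex function
$$\Psi(v)=\max_{\pi\in\mathcal P}\sum_{L\in\pi}P(L)\,H\Big(\frac{v(L)}{nP(L)}\Big).$$
By Theorem 5.1, $\mathbb E\Psi(\alpha_F)\le4\,\mathbb E\Psi(\xi-nP)$.

If $X\sim\mathrm{Poi}(a)$, then $\log\mathbb Ee^{\theta(X-a)}\le a\theta^2$ for $|\theta|\le1$. Chernoff's bound shows that $G=aH((X-a)/a)$ satisfies $\Pr[G\ge s]\le2e^{-s/4}$, and so $\mathbb Ee^{G/8}\le3$. The counts of $\xi$ in the cells of one partition are independent. Hence
$$\mathbb E\exp\big(n\Psi(\xi-nP)/8\big)\le|\mathcal P|\,3^k,$$
and Jensen's inequality gives $\mathbb E\Psi(\xi-nP)\le8(\log|\mathcal P|+k\log3)/n$. Square (9), sum over cells with weights $P(L)$, and take the maximum over $\pi$ and then the expectation. This proves the corollary. □
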